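\documentclass[12pt,draftclsnofoot,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}

\title{\huge An Improved Umbrella Converse for Data Exchange,\\ and When the Original Is Asymptotically Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a data exchange problem, nodes on a shared broadcast link store some bits in uncoded form and demand bits stored elsewhere. The umbrella converse of Krishnan, Natarajan and Lalitha bounds the zero-error communication load by charging $p/(p+q-1)$ to each bit that $p$ nodes demand and $q$ nodes store. We strengthen this converse by an explicit nonnegative term. Group the bits into blocks according to the set $T$ of nodes that store or demand them. We show that each block adds to the load at least a fraction $1/(4|T|^2)$ of the amount by which its omniscience rate exceeds its umbrella charge. For unicast problems, and for problems with a central server, the fraction improves to $1/|T|^2$. No fraction depending only on $|T|\geq 3$ can exceed $1/(|T|-2)^2$. The bounds hold for linear and nonlinear schemes and for any number of nodes. In the limit of long packets, they are strictly larger than the umbrella converse on every problem for which that converse is not tight. This gives a necessary and sufficient condition for its tightness. We apply the result to coded distributed computing, and exhibit index coding problems on which it also exceeds the generalized independence number by a constant factor.
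\end{abstract}

\section{Introduction and Main Result}
\label{sec:intro}

Suppose that $K$ nodes, indexed by $[K]$, share a noiseless link on which every transmission reaches every node. Each node holds part of a data set and needs another part of it. We use the following model of Krishnan, Natarajan and Lalitha \cite{KNL}.

\begin{definition}
A \underline{data exchange problem} consists of a finite set $B$ of bits and, for each node $i\in[K]$,
\begin{itemize}
\item a set $C_i\subset B$ of stored bits,
\item a set $D_i\subset\big(\bigcup_{j}C_j\big)\setminus C_i$ of demanded bits.
\end{itemize}
\end{definition}

The delivery phases of coded caching \cite{MaN}, coded distributed computing \cite{LMYA} and decentralized data shuffling \cite{WTJCP} have this form when storage is uncoded, as does embedded index coding \cite{PW}. A problem is \emph{unicast} if no bit is demanded by two nodes. It is \emph{centralized} if some node, the server, stores all of $B$.

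In a \emph{communication scheme}, node $i$ broadcasts a word $X_i=\phi_i(C_i)\in\{0,1\}^{l_i}$, where $\phi_i$ is an arbitrary function. For every value of the data, each node $i$ must recover $D_i$ from $C_i$ and $X=(X_1,\dots,X_K)$. The \emph{load} of the scheme is $\sum_i l_i$, and $L^*$ is the least possible load. Let $L_t^*$ be the least load when each bit is replaced by a packet of $t$ bits, and let
\[
\bar L\triangleq\inf_{t\geq1}L_t^*/t\ \leq\ L^*
\]
be the \emph{long-packet load}. A bit that nobody demands can be fixed to zero, so we assume that every bit is demanded.

Let $a_P^Q$ count the bits whose set of demanding nodes is exactly $P$ and whose set of storing nodes is exactly $Q$. The main result of \cite{KNL} is the \emph{umbrella converse}
\begin{equation}
\label{eq:umbrella}
L^*\ \geq\ U\triangleq\sum_{P,Q}\frac{|P|}{|P|+|Q|-1}\,a_P^Q ,
\end{equation}
where $P$ and $Q$ range over disjoint nonempty subsets of $[K]$. Essentially the same bound appears in \cite[Lemma 1]{YLMA}, and both proofs extend the induction of \cite{LMYA}. The bound is attained on the symmetric problems of \cite{MaN,LMYA}. However, it uses only the sizes of $P$ and $Q$, so it cannot detect that a placement is unbalanced. The authors of \cite{KNL} determine when it is tight for centralized unicast problems, and they ask for a stronger bound that still has a closed form.

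Our main result, Theorem \ref{thm:main} in Section \ref{sec:main}, adds to $U$ an explicit measure of imbalance. In Section \ref{sec:tight} we show that the added term is positive whenever $\bar L>U$, and that its coefficients have the best possible order. Section \ref{sec:cdc} applies the theorem to coded distributed computing. Section \ref{sec:index} compares it with the generalized independence number of index coding.

\textit{Notations:} We write $[a]=\{1,\dots,a\}$ and $x^+=\max\{x,0\}$. The symbol $\subset$ allows equality, and a singleton $\{i\}$ is often written as $i$. The family of $n$-subsets of $S$ is $\binom{S}{n}$. Entropies are measured in bits.

\subsection{An Improved Converse for the Data Exchange Problem}
\label{sec:main}

For $T\subset[K]$ with $|T|\geq2$, the \emph{block} $B_T$ is the set of bits for which $P\cup Q=T$. The blocks partition $B$, and every node of $T$ demands all the bits of $B_T$ that it does not store. For nonempty $J\subset T$, let
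\[
d_T(J)\triangleq\Big|B_T\setminus\bigcup_{i\in J}C_i\Big|=\sum_{P:\,J\subset P\subsetneq T}a_P^{T\setminus P}.
\]
We attach three numbers to each block:
\begin{align}
u_T&\triangleq\frac{1}{|T|-1}\sum_{i\in T}d_T(i),\qquad
m_T\triangleq\max\Big\{u_T,\ \max_{i\in T}d_T(i)\Big\},\nonumber\\
R_T&\triangleq\max_{\Pi}\frac{1}{|\Pi|-1}\sum_{J\in\Pi}d_T(J).\label{eq:RT}
\end{align}
Here $\Pi$ ranges over the partitions of $T$ into at least two nonempty parts.

The number $u_T$ is what (\ref{eq:umbrella}) charges to the block, so $U=\sum_Tu_T$. The number $R_T$ is the \emph{omniscience rate} of the block \cite{CN,CZ}, which is its long-packet load when no other data are present. It can be computed in time polynomial in $|T|$ and $|B_T|$ \cite{MPEGR,DCZKS}. The partition into singletons and the partitions $\{i,T\setminus i\}$ show that $u_T\leq m_T\leq R_T$.

The sum $\sum_TR_T$ is not a lower bound on $L^*$, because a scheme may code across blocks. The next theorem limits how much such coding can save. Its proof, in Appendix \ref{app:main}, proceeds as follows. We split the excess of the load over $U$ into nonnegative terms. Some of these terms bound the gap in Shearer's inequality for the entropy of the data given $X$. We show that a small gap makes blocks of equal $|T|$ nearly independent given $X$, with an error that does not grow with the number of blocks. The scheme then behaves almost as though it served each block separately.

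\begin{theorem}
\label{thm:main}
Every data exchange problem satisfies
\begin{align}
L^*\geq\bar L&\geq\sum_{P,Q}\frac{|P|}{|P|+|Q|-1}\,a_P^Q+\sum_T\frac{m_T-u_T}{|T|^2},\label{eq:main1}\\
L^*\geq\bar L&\geq\sum_{P,Q}\frac{|P|}{|P|+|Q|-1}\,a_P^Q+\sum_T\frac{R_T-u_T}{4|T|^2}.\label{eq:main2}
\end{align}
\end{theorem}

In the two most studied cases, (\ref{eq:main1}) is the stronger inequality.

\begin{corollary}
\label{cor:unicast}
If the problem is unicast or centralized, then $R_T=m_T$ for all $T$, and hence
\[
L^*\geq\bar L\geq U+\sum_T\frac{R_T-u_T}{|T|^2}.
\]
\end{corollary}
\begin{proof}
We have $d_T(J)\leq\max_id_T(i)$ for every $J$. So a partition having a part with $d_T(J)=0$ gives a value of at most $\max_id_T(i)$ in (\ref{eq:RT}). In a unicast problem, every partition except the one into singletons has such a part. In a centralized problem, every partition for a nonempty block has one, namely the part containing the server.
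\end{proof}

In general, (\ref{eq:main2}) detects imbalance that (\ref{eq:main1}) misses. For example, let $B_{\{1,2,3,4\}}$ consist of one bit stored at $\{1,2\}$ and one bit stored at $\{3,4\}$. Then $u_T=m_T=4/3$, whereas $R_T=2$.

\begin{remark}
The closest earlier results are the following. Besides the criterion of \cite[Section V-C]{KNL} for centralized unicast problems, Wang and Wu \cite{WW} give sufficient conditions for (\ref{eq:umbrella}) to be attained under an arbitrary placement. They group the data by the set of nodes involved, as we do, and use (\ref{eq:umbrella}) as their converse. Polymatroidal outer bounds for distributed index coding \cite{LSAK} are stated as linear programs of exponential size. Our proof uses only Shannon-type inequalities, so Theorem \ref{thm:main}, like (\ref{eq:umbrella}), is an explicit consequence of the full Shannon linear program. Stability in Shearer's inequality \cite{CGFS} was studied in \cite{EFKY,JKCP}, where the gap is shown to bound the dependence between one coordinate and the rest. We need to control all subsets of the data with a single error term, and we prove such a statement in Lemma \ref{lem:shearer}.
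\end{remark}

\subsection{On the Tightness of the Two Converses}
\label{sec:tight}

Serving the blocks separately gives an upper bound that involves the same quantities as (\ref{eq:main2}). Together the two bounds determine the error of the umbrella converse, up to a factor that does not depend on $K$.

\begin{theorem}
\label{thm:tight}
Suppose that each bit is stored or demanded by at most $n$ nodes in total, and let $\Delta=\sum_T(R_T-u_T)$. Then
\[
\frac{\Delta}{4n^2}\ \leq\ \bar L-U\ \leq\ \Delta .
\]
In particular, an arbitrary data exchange problem has $\bar L=U$ if and only if $R_T=u_T$ for every $T$.
\end{theorem}
\begin{proof}
The lower bound follows from (\ref{eq:main2}). The upper bound is the standard omniscience scheme, which is recalled in Appendix \ref{app:ach}. The last claim follows by taking $n=K$.
\end{proof}

Thus (\ref{eq:main2}) is strictly larger than (\ref{eq:umbrella}) on every problem with $\bar L>U$. By Corollary \ref{cor:unicast}, a unicast problem has $\bar L=U$ exactly when
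\begin{equation}
\label{eq:balance}
(|T|-1)\max_{i\in T}d_T(i)\leq\sum_{i\in T}d_T(i)\qquad\text{for all }T.
\end{equation}
If the problem is also centralized, (\ref{eq:balance}) says that the nodes of $T$ other than the server demand equally many bits of $B_T$. This is the criterion found in \cite{KNL}.

We next show that the coefficients in Theorem \ref{thm:main} are close to the best possible.

\begin{proposition}
\label{prop:sharp}
For each $n\geq3$ there is a centralized unicast problem, all of whose nonempty blocks have $|T|=n$, such that
\[
L^*=\bar L=U+\sum_T\frac{R_T-u_T}{(n-2)^2}>U .
\]
\end{proposition}
\begin{proof}
Take a server, clients $1,\dots,n-2$, and further nodes $1',\dots,(n-2)'$. There are $n-2$ bits. Bit $j$ is demanded by client $j$, and it is stored at the server, at the other clients and at $j'$. The server can send the XOR of all the bits, so $L^*=\bar L=1$.

Each bit forms its own block, with $|T|=n$, $R_T=1$ and $u_T=1/(n-1)$. Hence $\bar L-U=1/(n-1)$ and $\sum_T(R_T-u_T)=(n-2)^2/(n-1)$.
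\end{proof}

So no coefficient depending only on $|T|\geq 3$ can exceed $1/(|T|-2)^2$ in (\ref{eq:main1}) or (\ref{eq:main2}). As $|T|\to\infty$, the coefficient in (\ref{eq:main1}) is optimal up to a factor $1+o(1)$, and the coefficient in (\ref{eq:main2}) is optimal up to a factor $4+o(1)$.

\section{Coded Distributed Computing}
\label{sec:cdc}

We first recall the setting of \cite{LMYA} in which each reduce function is computed at one node. There are $N$ files, and we assume that each is mapped at exactly $r$ of the $K$ nodes, where $1\leq r<K$. For each file that it has not mapped, a node needs $b$ bits of intermediate values. These bits are known to the nodes that mapped the file. As in \cite{LMYA}, all intermediate values are treated as independent data.

Uncoded shuffling has load $L_0=b(K-r)N$. The umbrella converse gives $L^*\geq L_0/r$ for every such assignment of files. Theorem \ref{thm:main} distinguishes between assignments. Let $N_Q$ be the number of files mapped exactly at $Q$, and call $Q$ a \emph{mapping set} if $N_Q>0$.

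\begin{proposition}
\label{prop:cdc}
In the above setting,
\begin{equation}
\label{eq:cdc}
L^*\geq\frac{L_0}{r}+\frac{b}{(r+1)^2}\sum_{T\in\binom{[K]}{r+1}}\Big(\max_{i\in T}N_{T\setminus i}-\frac1r\sum_{i\in T}N_{T\setminus i}\Big)^+ ,
\end{equation}
and $\bar L=L_0/r$ if and only if the sum over $T$ vanishes. If every set of $r+1$ nodes contains at most $j$ mapping sets, then
\begin{equation}
\label{eq:cdc2}
L^*\geq L_0\left(\frac1r+\frac{1}{(r+1)^2}\Big(\frac1j-\frac1r\Big)\right).
\end{equation}
\end{proposition}
\begin{proof}
The shuffle is a unicast problem whose nonempty blocks have $|T|=r+1$, with $d_T(i)=bN_{T\setminus i}$. So (\ref{eq:cdc}) is (\ref{eq:main1}), and the condition for equality is (\ref{eq:balance}). For (\ref{eq:cdc2}), use $\max_iN_{T\setminus i}\geq\frac1j\sum_iN_{T\setminus i}$ and $b\sum_T\sum_{i\in T}N_{T\setminus i}=L_0$.
\end{proof}

As an illustration, consider the assignment of Konstantinidis and Ramamoorthy \cite{KR}, with $r\geq2$, $q\geq2$ and $K=rq$. The nodes are the pairs in $[r]\times\mathbb Z_q$. The files are the codewords $c$ of a single parity-check code of length $r$ over $\mathbb Z_q$, and file $c$ is mapped at $(1,c_1),\dots,(r,c_r)$. Their scheme improves on uncoded shuffling by a factor of $r-1$, while (\ref{eq:umbrella}) leaves room for a factor of $r$.

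Distinct codewords agree in at most $r-2$ positions, so (\ref{eq:cdc2}) applies with $j=1$ and gives
\[
\frac{L_0}{L^*}\leq\frac{(r+1)^2}{r+3}=r-1+\frac{4}{r+3}.
\]
The gap in coding gain for this assignment therefore falls from $1$ to $4/(r+3)$, for all $q$ and all shuffling schemes.

\section{Relation to Index Coding Lower Bound}
\label{sec:index}

A centralized problem is an index coding problem, so its load is at least the generalized independence number $\alpha$ \cite{DSC}. Call the nodes other than the server \emph{clients}. Given an ordering of the clients, say that a bit is \emph{counted} if the first client that stores or demands it demands it. It is shown in \cite[Section V]{KNL} that $\alpha$ is the maximum, over all orderings, of the number of counted bits, and that $U$ is the average. Thus the umbrella converse never exceeds $\alpha$. The new bound can exceed it.

\begin{proposition}
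Fix $n\geq3$. There are centralized unicast problems with $k$ clients, all of whose nonempty blocks have $|T|=n$, for which the right-hand side of (\ref{eq:main1}) equals
\[
\Big(1+\frac{n-2}{n^2}-o(1)\Big)\alpha\qquad\text{as }k\to\infty .
\]
\end{proposition}
\begin{proof}
For each of the $M=\binom{k}{n-1}$ sets of $n-1$ clients, create one bit. Let it be demanded by a uniformly random member of the set, chosen independently for different sets. Let it be stored at the other members and at the server. Each nonempty block has $m_T=1$ and $u_T=1/(n-1)$. So $U=M/(n-1)$, and (\ref{eq:main1}) gives $(1+(n-2)/n^2)U$.

For a fixed ordering, the number of counted bits is binomial with $M$ trials and mean $U$. By Hoeffding's inequality, it exceeds $U+\sqrt{Mk\ln k}$ with probability at most $k^{-2k}<1/k!$. Some outcome therefore has $U\leq\alpha\leq U+\sqrt{Mk\ln k}$. Since $n\geq3$, the square root is $o(U)$.
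\end{proof}

The new bound does not always exceed $\alpha$. In Proposition \ref{prop:sharp}, for instance, $\alpha=1$ while (\ref{eq:main1}) gives less than $1$. For centralized problems one should take the larger of the two.

\section{Conclusion}

We have added an explicit correction term to the umbrella converse for data exchange with uncoded storage. The term vanishes exactly when the umbrella converse is tight for long packets, and its coefficients have the optimal order $|T|^{-2}$. We do not know whether the factor $4$ in (\ref{eq:main2}) can be removed for problems that are neither unicast nor centralized. It also remains open to find a single closed-form bound that contains both Theorem \ref{thm:main} and the generalized independence number, and to treat coded storage.

\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Replacing each bit by $t$ bits multiplies $u_T$, $m_T$ and $R_T$ by $t$. It is therefore enough to prove the two bounds for $L^*$.

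\subsection{A stable form of Shearer's inequality}

We order the $n$-subsets of $[K]$ colexicographically: $T'<T$ if the largest element of their symmetric difference lies in $T$. We write $B_{<T}$ for the union of the sets $B_{T'}$ with $|T'|=|T|$ and $T'<T$.

\begin{lemma}
\label{lem:shearer}
Let $n\geq0$, and let $B_T$, $T\in\binom{[K]}{n}$, be disjoint and possibly empty finite sets of finite-valued random variables. Put $E=\bigcup_TB_T$ and $E_i=\bigcup_{T\ni i}B_T$. Let $h$ denote entropy conditioned on a further random variable $V$, and define
\[
h^*(A)=\sum_Th(A\cap B_T\mid B_{<T}),\qquad \epsilon=\sum_{i=1}^Kh(E_i)-n\,h(E).
\]
Then $h^*(E)=h(E)$, and for every $A\subset E$,
\[
h^*(A)\leq h(A)\leq h^*(A)+\epsilon .
\]
In particular, $\epsilon\geq0$.
\end{lemma}
\begin{proof}
The identity and the first inequality follow from the chain rule. We prove the second inequality by induction on $n$. For $n=0$ there is a single set $B_\emptyset$, so $h^*=h$ and $\epsilon=0$.

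Let $n\geq1$. Let $G_j$ be the union of the $B_T$ with $\max T=j$. Put $G_{<j}=\bigcup_{i<j}G_i$ and $h_j(\cdot)=h(\cdot\mid G_{<j})$. The sets $B_T$ making up $G_j$ are indexed by the $(n-1)$-subsets $T\setminus j$ of $[j-1]$, again in colexicographic order. Let $h_j^*$ and
\[
\epsilon_j=\sum_{i<j}h_j(E_i\cap G_j)-(n-1)h_j(G_j)
\]
be the quantities of the lemma for this family and for $h_j$. If $j<n$, they are zero. By the choice of order, $h^*(A)=\sum_jh_j^*(A\cap G_j)$. Put
\[
\tau=\sum_jI(G_j;G_{<j}\mid V)=\sum_jh(G_j)-h(E).
\]
Subadditivity, the inequality $I(A\cap G_j;G_{<j}\mid V)\leq I(G_j;G_{<j}\mid V)$ and the induction hypothesis give
\begin{equation}
\label{eq:sh1}
h(A)\leq\sum_jh(A\cap G_j)\leq\tau+\sum_jh_j(A\cap G_j)\leq h^*(A)+\tau+\sum_j\epsilon_j .
\end{equation}
Now $E_i$ is the union of $G_i$ and the sets $E_i\cap G_j$ with $j>i$. By the chain rule,
\[
h(E_i)\geq h(G_i)+\sum_{j>i}h_j(E_i\cap G_j).
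\]
Summing over $i$ and using $\sum_jh_j(G_j)=h(E)$, we obtain
\[
\sum_ih(E_i)\geq\tau+h(E)+\sum_j\epsilon_j+(n-1)h(E).
\]
That is, $\tau+\sum_j\epsilon_j\leq\epsilon$. Substituting in (\ref{eq:sh1}) finishes the induction.
\end{proof}

\subsection{Inequalities satisfied by every scheme}

Fix a scheme, and let the bits of $B$ be independent and uniform. The load is at least $H(X)$. We identify a set of bits with the corresponding random vector. Write $Y_i=C_i\cup D_i=\bigcup_{T\ni i}B_T$ and $X_{<i}=(X_1,\dots,X_{i-1})$. Sums over $i$ with no stated range run over $[K]$.

Let $V$ be any random variable and let $A,Z,Z'$ be sets of bits. Then
\begin{equation}
\label{eq:mono}
I(V;A\mid Z)\leq I(V;A\mid Z')\qquad\text{if }Z\subset Z'\text{ and }A\cap(Z'\setminus Z)=\emptyset ,
\end{equation}
because in that case $H(A\mid Z)=H(A\mid Z')$. If $A$ is the disjoint union of sets $A_j$, then (\ref{eq:mono}) and the chain rule give
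\begin{equation}
\label{eq:super}
\sum_jI(V;A_j\mid Z)\leq I(V;A\mid Z)\leq\sum_jI\big(V;A_j\mid Z\cup(A\setminus A_j)\big).
\end{equation}
For a set $Z$ of bits, define
\[
\sigma(Z)=\sum_iI(X;C_i\mid Z)-H(X\mid Z).
\]
The nonnegativity of this quantity is what drives the inductions in \cite{LMYA,KNL}. We keep track of its value.

\begin{lemma}
\label{lem:scheme}
Let $Z$ and $A$ be disjoint sets of bits.
\begin{enumerate}
\item[(a)] $0\leq\sum_iI(X_{<i};C_i\mid Z)\leq\sigma(Z)$.
\item[(b)] For each $i$,
\[
H(A\cap D_i\mid X,A\cap C_i,Z)\leq I(X;C_i\mid Z\cup A)-H(X_i\mid Z\cup A).
\]
The sum of the right-hand side over $i$ is at most $\sigma(Z\cup A)$.
\item[(c)] Suppose that $A$ is a union of blocks $B_T$ with $|T|=n$. Let $u(A)$ be the sum of their $u_T$, and let $\epsilon=\sum_iH(A\cap Y_i\mid X,Z)-nH(A\mid X,Z)$. Then $\epsilon\geq0$ and
\[
\sigma(Z)+\epsilon\leq\sigma(Z\cup A)+(n-1)\big(I(X;A\mid Z)-u(A)\big).
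\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $X_i$ is a function of $C_i$,
\[
I(X;C_i\mid Z)\geq I(X_{<i},X_i;C_i\mid Z)=I(X_{<i};C_i\mid Z)+H(X_i\mid X_{<i},Z).
\]
Sum over $i$.

(b) Put $A'=A\cap D_i$ and $W=Z\cup(A\cap C_i)$. The set $A'$ is determined by $(X,C_i)$, and $I(A';C_i\mid W)=0$. Expanding $I(X,A';C_i\mid W)$ in two ways gives
\[
H(A'\mid X,W)=I(A';C_i\mid X,W)=I(X;C_i\mid W\cup A')-I(X;C_i\mid W).
\]
By (\ref{eq:mono}), $I(X;C_i\mid W\cup A')\leq I(X;C_i\mid Z\cup A)$. Also $I(X;C_i\mid W)\geq H(X_i\mid W)\geq H(X_i\mid Z\cup A)$. This proves the first claim. The second follows from $\sum_iH(X_i\mid Z\cup A)\geq H(X\mid Z\cup A)$.

(c) Lemma \ref{lem:shearer}, with the blocks outside $A$ taken to be empty, gives $\epsilon\geq0$. Since node $i$ decodes $D_i$, we have $I(X;Y_i\mid W)=I(X;C_i\mid W)+|D_i\setminus W|$ for every set $W$ of bits. By the chain rule and (\ref{eq:mono}),
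\[
I(X;Y_i\mid Z)\leq I(X;A\cap Y_i\mid Z)+I(X;Y_i\mid Z\cup A).
\]
It follows that
\[
I(X;C_i\mid Z)-I(X;C_i\mid Z\cup A)\leq I(X;A\cap Y_i\mid Z)-|A\cap D_i| .
\]
We sum this over $i$. Each bit of $A$ lies in exactly $n$ of the sets $Y_i$, so $\sum_iI(X;A\cap Y_i\mid Z)=nI(X;A\mid Z)-\epsilon$. Moreover, $\sum_i|A\cap D_i|=(n-1)u(A)$. Subtracting $H(X\mid Z)-H(X\mid Z\cup A)=I(X;A\mid Z)$ from both sides gives the claim.
\end{proof}

\subsection{Splitting the excess load by block size}

For $1\leq n\leq K$, let $Z_n=\bigcup_{|T|>n}B_T$ and $\sigma_n=\sigma(Z_n)\geq0$. Then $Z_K=\emptyset$, $Z_1=B$ and $\sigma_1=0$. For $2\leq n\leq K$, define
\begin{align*}
E^{(n)}&=\bigcup_{|T|=n}B_T, & U_n&=\sum_{|T|=n}u_T,\\
e_n&=I(X;E^{(n)}\mid Z_n)-U_n, & s_n&=(n-1)e_n+\sigma_{n-1}-\sigma_n .
\end{align*}
Lemma \ref{lem:scheme}(c), with $Z=Z_n$ and $A=E^{(n)}$, gives
\begin{equation}
\label{eq:sn}
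0\leq\sum_iH(E^{(n)}\cap Y_i\mid X,Z_n)-nH(E^{(n)}\mid X,Z_n)\leq s_n .
\end{equation}
By the chain rule, $H(X)-U=\sum_ne_n$. Summation by parts now yields
\begin{equation}
\label{eq:budget}
H(X)-U=\sum_{n=2}^K\frac{s_n+\sigma_n-\sigma_{n-1}}{n-1}\ \geq\ \sum_{n=2}^K\left(\frac{s_n}{n-1}+\frac{\sigma_n}{n(n-1)}\right).
\end{equation}
Every term on the right is nonnegative, which already proves (\ref{eq:umbrella}). We will bound the correction terms by the right-hand side of (\ref{eq:budget}).

Fix $n$, and let $T$ range over $\binom{[K]}{n}$. Write $E=E^{(n)}$, $E_i=E\cap Y_i$ and $h(\cdot)=H(\cdot\mid X,Z_n)$. By (\ref{eq:sn}) and Lemma \ref{lem:shearer},
\begin{equation}
\label{eq:stable}
h(A)\leq h^*(A)+s_n\qquad\text{for all }A\subset E .
\end{equation}
Let $\ell_T=I(X;B_T\mid Z_n,B_{<T})=|B_T|-h(B_T\mid B_{<T})$. Then $\sum_T(\ell_T-u_T)=e_n$. For a family $\cF\subset\binom{[K]}{n}$, put
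\[
B_\cF=\bigcup_{T\in\cF}B_T,\qquad w(\cF)=I(X;B_\cF\mid Z_n)-\sum_{T\in\cF}u_T .
\]
Applying (\ref{eq:stable}) to $A=B_\cF$ gives
\begin{equation}
\label{eq:wlow}
w(\cF)\geq\sum_{T\in\cF}(\ell_T-u_T)-s_n .
\end{equation}
Parts (a) and (c) of Lemma \ref{lem:scheme}, with $Z=Z_n\cup B_\cF$ and $A=E\setminus B_\cF$, give
\begin{equation}
\label{eq:wup}
0\leq\sigma(Z_n\cup B_\cF)\leq\sigma_{n-1}+(n-1)\big(e_n-w(\cF)\big).
\end{equation}

\subsection{Proof of (\ref{eq:main1})}

For $i\in T$, let $\delta_{i,T}=h(B_T\mid B_T\cap C_i,B_{<T})$. Then
\begin{equation}
\label{eq:ddelta}
d_T(i)=I(X;B_T\mid Z_n,B_{<T},B_T\cap C_i)+\delta_{i,T}\leq\ell_T+\delta_{i,T}.
\end{equation}
We first show that
\begin{equation}
\label{eq:defect}
\sum_T\sum_{i\in T}\delta_{i,T}\leq ns_n+\sigma_{n-1}.
\end{equation}
Take any ordering of the nodes, and let $f(T)$ be the first node of $T$ in that ordering. Put $A=\bigcup_T(B_T\cap C_{f(T)})$. By (\ref{eq:stable}),
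\[
h(E\mid A)=h(E)-h(A)\geq h^*(E)-h^*(A)-s_n=\sum_T\delta_{f(T),T}-s_n .
\]

To bound $h(E\mid A)$ from above, list the blocks by the position of $f(T)$, break ties colexicographically, and apply the chain rule. Consider the term of a block $T$ with $f(T)=i$. If $T'\ni i$ and $f(T')\neq i$, then $B_{T'}$ is listed earlier. If $f(T')=i$, then $B_{T'}\cap C_i\subset A$, and $B_{T'}$ is listed earlier when $T'<T$. So the conditioning in this term includes both $E\cap C_i$ and $E_i\cap B_{<T}$. Hence
\[
h(E\mid A)\leq\sum_T\theta_{f(T),T},\qquad\text{where }\theta_{i,T}=h(B_T\mid E\cap C_i,\ E_i\cap B_{<T}).
\]
Now average over a uniformly random ordering of the nodes. Each $f(T)$ is uniform on $T$, so
\[
\sum_T\sum_{i\in T}\delta_{i,T}\leq ns_n+\sum_i\sum_{T\ni i}\theta_{i,T}=ns_n+\sum_ih(E_i\mid E\cap C_i).
\]
The last sum is at most $\sigma_{n-1}$, by Lemma \ref{lem:scheme}(b) with $A=E$ and $Z=Z_n$. This proves (\ref{eq:defect}).

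Let $\cF=\{T:m_T>u_T\}$. For $T\in\cF$ we have $m_T=\max_id_T(i)$. By (\ref{eq:wlow}) and (\ref{eq:wup}),
\[
\sum_{T\in\cF}(\ell_T-u_T)\leq s_n+e_n+\frac{\sigma_{n-1}}{n-1}=s_n+\frac{s_n+\sigma_n}{n-1}.
\]
Combining this with (\ref{eq:ddelta}) and (\ref{eq:defect}), we get
\[
\sum_{|T|=n}(m_T-u_T)\leq(n+1)s_n+\frac{s_n+\sigma_n}{n-1}+\sigma_{n-1}=\frac{n^2s_n+\sigma_n}{n-1}+\sigma_{n-1}.
\]
Divide by $n^2$ and sum over $n$, recalling that $\sigma_1=0$. The coefficient of $s_n$ is $1/(n-1)$. The coefficient of $\sigma_n$ is at most
\[
\frac{1}{n^2(n-1)}+\frac{1}{(n+1)^2}\leq\frac{1}{n(n-1)}.
\]
By (\ref{eq:budget}), the total is at most $H(X)-U$. This proves (\ref{eq:main1}).

\subsection{Proof of (\ref{eq:main2})}

For a set $Z$ of bits disjoint from $B_T$, define
\begin{align*}
\Gamma_T(Z)&=2I(X;B_T\mid Z)+\sum_iI(X_{<i};B_T\cap C_i\mid Z),\\
\Lambda_T(Z)&=\sum_i\Big(H(B_T\cap D_i\mid X,B_T\cap C_i,Z)-I(X_i;B_T\mid Z)\Big).
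\end{align*}
The terms with $i\notin T$ vanish. We claim that
\begin{equation}
\label{eq:local}
R_T\leq\Gamma_T(Z)+\Lambda_T(Z).
\end{equation}
Put $\ell=I(X;B_T\mid Z)$. For $i\in T$, put
\[
y_i=I(X_i;B_T\cap C_i\mid X_{<i},Z),\qquad z_i=H(B_T\cap D_i\mid X,B_T\cap C_i,Z).
\]
For nonempty $J\subset T$, let $S_J=B_T\cap\bigcup_{i\in J}C_i$. Expanding over $X_1,\dots,X_K$ shows that $I(X;S_J\mid Z)\geq\sum_{i\in J}y_i$. In particular, $\ell\geq\sum_{i\in T}y_i$. We also have
\[
d_T(J)=\ell-I(X;S_J\mid Z)+H(B_T\mid X,S_J,Z)\leq\ell-\sum_{i\in J}y_i+\sum_{i\in J}z_i .
\]
For a partition $\Pi$ of $T$ with at least two parts, it follows that
\[
\frac{1}{|\Pi|-1}\sum_{J\in\Pi}d_T(J)\leq\ell+\frac{\ell-\sum_{i\in T}(y_i-z_i)}{|\Pi|-1}\leq2\ell-\sum_{i\in T}(y_i-z_i),
\]
where the last step holds because the numerator is nonnegative. Finally,
\begin{align*}
y_i&=I(X_{<i},X_i;B_T\cap C_i\mid Z)-I(X_{<i};B_T\cap C_i\mid Z)\\
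&\geq I(X_i;B_T\mid Z)-I(X_{<i};B_T\cap C_i\mid Z).
\end{align*}
Here we used $I(X_i;B_T\cap C_i\mid Z)=I(X_i;B_T\mid Z)$, which holds because $B_T\setminus C_i$ is independent of $(C_i,Z)$. This proves (\ref{eq:local}).

Now let $\cF$ contain each $T\in\binom{[K]}{n}$ independently with probability $1/2$. Below, information quantities are evaluated for each fixed $\cF$, and $\Ex$ averages over $\cF$. Put $A=B_\cF$ and $Z'=Z_n\cup A$. The set $Z'\setminus B_T$ is independent of the event $T\in\cF$, and it equals $Z'$ when $T\notin\cF$. Applying (\ref{eq:local}) with $Z=Z'\setminus B_T$ therefore gives
\begin{equation}
\label{eq:half}
\frac12\sum_TR_T\leq\Ex\Big[\sum_{T\notin\cF}\Gamma_T(Z')+\sum_{T\in\cF}\Lambda_T(Z'\setminus B_T)\Big].
\end{equation}
By the first inequality of (\ref{eq:super}) and Lemma \ref{lem:scheme}(a),
\begin{equation}
\label{eq:gamma}
\sum_{T\notin\cF}\Gamma_T(Z')\leq2I(X;E\setminus A\mid Z')+\sigma(Z').
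\end{equation}
For each $i$, the chain rule and Lemma \ref{lem:scheme}(b) give
\begin{align*}
\sum_{T\in\cF}H(B_T\cap D_i\mid X,B_T\cap C_i,Z'\setminus B_T)&\leq H(A\cap D_i\mid X,A\cap C_i,Z_n)\\
&\leq I(X;C_i\mid Z')-H(X_i\mid Z').
\end{align*}
The second inequality of (\ref{eq:super}) gives
\[
\sum_{T\in\cF}I(X_i;B_T\mid Z'\setminus B_T)\geq I(X_i;A\mid Z_n)=H(X_i\mid Z_n)-H(X_i\mid Z').
\]
Subtract the second estimate from the first and sum over $i$. Since $\sum_iH(X_i\mid Z_n)\geq H(X\mid Z_n)$, we obtain
\begin{equation}
\label{eq:lambda}
\sum_{T\in\cF}\Lambda_T(Z'\setminus B_T)\leq\sum_iI(X;C_i\mid Z')-H(X\mid Z_n)=\sigma(Z')-I(X;A\mid Z_n).
\end{equation}

Let $\bar w=\Ex\,w(\cF)$. By the definitions of $w$ and $e_n$,
\[
\Ex\,I(X;A\mid Z_n)=\tfrac12U_n+\bar w,\qquad \Ex\,I(X;E\setminus A\mid Z')=\tfrac12U_n+e_n-\bar w .
\]
Substitute (\ref{eq:gamma}) and (\ref{eq:lambda}) into (\ref{eq:half}), and bound $\sigma(Z')$ by (\ref{eq:wup}). This gives
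\[
\frac12\sum_T(R_T-u_T)\leq2ne_n-(2n+1)\bar w+2\sigma_{n-1}.
\]
Averaging (\ref{eq:wlow}) shows that $\bar w\geq e_n/2-s_n$. Hence
\begin{align*}
\sum_{|T|=n}(R_T-u_T)&\leq(2n-1)e_n+(4n+2)s_n+4\sigma_{n-1}\\
&=\frac{(4n^2-3)s_n+(2n-1)\sigma_n+(2n-3)\sigma_{n-1}}{n-1}\\
&\leq4n^2\left(\frac{s_n}{n-1}+\frac{\sigma_n}{2n(n-1)}+\frac{\sigma_{n-1}}{2n^2}\right).
\end{align*}
Divide by $4n^2$ and sum over $n$. The coefficient of $\sigma_n$ is at most
\[
\frac{1}{2n(n-1)}+\frac{1}{2(n+1)^2}\leq\frac1{n(n-1)}.
\]
By (\ref{eq:budget}), the total is at most $H(X)-U$. This proves (\ref{eq:main2}) and completes the proof of Theorem \ref{thm:main}.

\section{Proof of the Upper Bound in Theorem \ref{thm:tight}}
\label{app:ach}

We show that $\bar L\leq\sum_TR_T$. The argument is known \cite{CN,CZ,MPEGR}. The partition formula of Chan and Zheng \cite{CZ} (see also \cite{DCZKS}), applied to the sources $B_T\cap C_i$ with $i\in T$, states that
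\[
R_T=\min\Big\{\sum_{i\in T}x_i\ :\ \sum_{i\in T\setminus J}x_i\geq d_T(J)\text{ for all }\emptyset\neq J\subsetneq T\Big\}.
\]
The constraints with $J=T\setminus i$ force $x_i\geq0$. Choose a rational minimizer for each block, and let $t_0$ be a common denominator of all these minimizers. Replace each bit by $t_0$ symbols of $\mathbb F_{2^s}$. For the block $T$, let node $i\in T$ send $t_0x_i$ linear combinations of the symbols of that block which it stores.

Fix a node $k\in T$ and a nonempty set $A$ of symbols of the block that $k$ lacks. Let $J$ be the set of nodes of $T$ that store no symbol of $A$. Then $k\in J\neq T$, and
\[
|A|\leq t_0d_T(J)\leq t_0\sum_{i\in T\setminus J}x_i .
\]
So at least $|A|$ transmissions come from nodes that store some symbol of $A$. By Hall's theorem, the symbols that $k$ lacks can be matched to distinct transmissions from nodes that store them. The corresponding minor of the decoding matrix of $k$ is a nonzero polynomial in the coding coefficients.

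For large $s$, some choice of coefficients makes all these finitely many polynomials nonzero. Every node then decodes without error, and the load is $t_0s\sum_TR_T$ for packets of $t_0s$ bits. Hence $\bar L\leq\sum_TR_T=U+\Delta$.

\end{document}
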